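# The Price of Average Smoothness in Decentralized Optimization with Communication Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a central server, Error Feedback converges at a rate governed by the average $\bar L$ of the clients' smoothness constants. Islamov, Gao and Stich suggested that their decentralized method MoTEF, whose guarantee involves the maximum $L_{\max}$, might admit the same improvement. We determine how far this is possible, with matching lower and upper bounds on every network. Measure the noiseless complexity in units of the centralized rate $\bar LF^0/(\alpha\varepsilon^2)$. Optimally tuned MoTEF costs $\Theta(\chi)$, where $\chi^2$ is the largest diagonal value of the biharmonic Green's function of the network. With $n$ clients this is always $\Omega(\sqrt n)$. On tori it has the order of the inverse spectral gap exactly in dimensions at most three. If client weights and the mixing matrix may be adapted to the smoothness constants, the cost becomes $\Theta(D^2)$, where $D$ is the diameter. The best zero-respecting algorithm costs $\Theta(D)$.

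## 1 Introduction

Clients with different data usually have objectives with different smoothness constants $L_1,\dots,L_n$. A guarantee in terms of $L_{\max}=\max_iL_i$ can be $n$ times weaker than one in terms of $\bar L=\frac1n\sum_iL_i$. In centralized training with compression this loss is avoidable. Richtárik, Gasanov and Burlachenko [2] showed that EF21 needs $O(\bar LF^0/(\alpha\varepsilon^2))$ iterations to find an $\varepsilon$-stationary point, where $F^0$ is the initial gap and $\alpha$ is the compression parameter.

For decentralized training, Islamov, Gao and Stich [1] introduced MoTEF, which combines momentum tracking with Error Feedback. For spectral gap $\rho$ and gradient variance $\sigma^2$, their bound is

$$
O\Big(\frac{\sigma^2}{n\varepsilon^4}+\frac{\sigma}{\alpha\rho^{5/2}\varepsilon^3}+\frac1{\alpha\rho^3\varepsilon^2}\Big)L_{\max}F^0. \tag{1}
$$

Their conclusion proposes using the ideas of [2] to replace $L_{\max}$ by $\bar L$. We show that this succeeds in the first term, while in the last term it has a price that depends on the geometry of the network. Our contributions are as follows.

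- **A lower bound for every tuning of MoTEF.** We identify a quantity $\tau$ that couples the network with the constants $L_i$ and determines the noiseless rate. A new upper bound matches it. On well-connected networks the effective smoothness is the geometric mean $\sqrt{\bar LL_{\max}}$, so (1) with $\bar L$ is false even on the complete graph.
- **The limit of reweighting.** Following [2], one can weight the clients according to their smoothness. The best weights and mixing matrix cost $\Theta(D^2)$ on every graph of diameter $D$.
- **The limit for other algorithms.** The optimal cost among zero-respecting methods is $\Theta(D)$ on every graph. Hence no such method has a cost bounded in terms of $\alpha$ and $\rho$ alone.

**Table 1.** Worst-case noiseless complexity for a given $\bar L$, in units of $\bar LF^0/(\alpha\varepsilon^2)$, as $\varepsilon\to0$. Tori have fixed dimension $k$, and expanders have bounded degree.

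| Method | Any network | Torus, $k\le3$ | Torus, $k=4$ | Torus, $k\ge5$ | Expander | Complete |
|---|---|---|---|---|---|---|
| MoTEF, bound (1) | $O(n/\rho^3)$ | $n^{1+6/k}$ | $n^{5/2}$ | $n^{1+6/k}$ | $n$ | $n$ |
| MoTEF (Corollary 1) | $\Theta(\chi)$ | $n^{2/k}$ | $\sqrt{n\log n}$ | $\sqrt n$ | $\sqrt n$ | $\sqrt n$ |
| Reweighted (Theorem 3) | $\Theta(D^2)$ | $n^{2/k}$ | $\sqrt n$ | $n^{2/k}$ | $\log^2n$ | $1$ |
| Optimal (Theorem 4) | $\Theta(D)$ | $n^{1/k}$ | $n^{1/4}$ | $n^{1/k}$ | $\log n$ | $1$ |

### 1.1 Related works

**Tracking and compression.** MoTEF builds on compressed gossip [3] and on BEER [4], which is its special case without momentum. A nearly linear dependence on $1/\rho$ is known for uncompressed gradient tracking [5], and a linear one for strongly convex problems with compression [6]. Our upper bound is a small-gain argument, a technique brought to gradient tracking in [7].

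**Algorithm-specific lower bounds.** Recent work gives tight analyses of centralized Error Feedback [8], spectral lower bounds for stochastic gradient tracking [9], and consensus-error lower bounds for momentum tracking [10]. To our knowledge, none of it determines how unequal smoothness constants interact with a network under compression. Sums of inverse squared eigenvalues, and their critical dimension four, also arise in the coherence of noisy vehicle formations [11].

**Diameter bounds.** Scaman et al. [12] obtained diameter lower bounds for uncompressed convex problems by placing a chain on two distant clients. The lower bound in Theorem 4 combines their idea with the chain of [13] and the shared compression randomness of [15]. Its upper bound pipelines the repeated residual compression of [15] along a tree, which avoids a logarithmic factor. The weights in Theorem 3 follow the almost-mixing construction of Olesker-Taylor and Zanetti [16].

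## 2 Problem setup

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$ and write $F^0=f(x^0)-\inf f\in(0,\infty)$. The $n\ge2$ clients form a connected graph of diameter $D$. To treat MoTEF and its reweighted versions together, we allow client weights $\pi$.

**Assumption 1.** The vector $\pi$ is a positive probability vector. The matrix $W$ is nonnegative, row-stochastic, irreducible, and supported on the edges and the diagonal. It satisfies $\pi_iw_{ij}=\pi_jw_{ji}$. The eigenvalues of $\mathcal L=I-W$ are $0=\mu_1<\mu_2\le\dots\le\mu_n\le2$, and $\mu_n\ge1/2$. We set $\rho=\mu_2$.

Uniform $\pi$ is the setting of [1], whose spectral gap is at most our $\rho$. The condition $\mu_n\ge1/2$ is a normalization: $I-\mathcal L/\mu_n$ is again a mixing matrix, and MoTEF uses $\mathcal L$ only through its product with a stepsize.

**Definition 1.** A possibly random map $\mathcal C$ is $\alpha$-contractive, with $0<\alpha\le1$, if $\mathbb E\|\mathcal C(x)-x\|^2\le(1-\alpha)\|x\|^2$ conditionally on the past.

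Our lower bounds use the identity and the *coin compressor*. In each round the latter tosses one coin, shared by all clients. It returns its input with probability $\alpha$ and zero otherwise. This is how Rand-$K$ with a shared seed acts on a single coordinate.

**Assumption 2.** Each $f_i$ has an $L_i$-Lipschitz gradient, with $L_i>0$. We call $(L_i)$ the *profile* and write $\nu_i=L_i/(n\bar L)$, so that $\nu$ is a probability vector.

**Assumption 3.** Conditionally on the past, the clients' stochastic gradients are independent and unbiased, with variance at most $\sigma^2$.

## 3 The algorithms and theoretical analysis

### 3.1 Notation

For a tuple $Z=(z_1,\dots,z_n)$ of vectors or scalars, let

$$
\|Z\|^2=\sum_i\pi_i\|z_i\|^2,\qquad \bar z=\sum_i\pi_iz_i,\qquad Z_\perp=Z-\bar z\mathbf 1 .
$$

Inner products of tuples and operator norms carry the same weights. Thus $\mathcal L$ is self-adjoint, with an orthonormal eigenbasis $u_1=\mathbf 1,u_2,\dots,u_n$ and pseudoinverse $\mathcal L^+$. Put

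$$
\varphi_i=\frac{f_i}{n\pi_i},\qquad \ell_i=\frac{L_i}{n\pi_i},\qquad 
\sigma_\pi^2=\sum_i\frac{\sigma^2}{n^2\pi_i},\qquad 
\zeta^2=\sum_i\pi_i\|\nabla\varphi_i(x^0)-\nabla f(x^0)\|^2 .
$$

Then $f=\sum_i\pi_i\varphi_i$ and $\sum_i\pi_i\ell_i=\bar L$. Let $\widetilde\nabla\Phi(X)$ be the tuple of stochastic gradients of $\varphi_i$ at $x_i$. The symbols $O,\Omega,\Theta$ hide absolute constants, except in the examples.

> **Algorithm 1 (MoTEF with weights).** Choose $\gamma,\lambda\in[0,1]$ and $\eta\ge0$. Set $X^0=H^0=x^0\mathbf 1$. Let $V^0=G^0=M^0$ be an average of $B_{\rm init}$ draws of $\widetilde\nabla\Phi(X^0)$. For $t\ge0$,
> $$
> \begin{aligned}
> X^{t+1}&=X^t-\gamma\mathcal LH^t-\eta V^t, & H^{t+1}&=H^t+\mathcal C(X^{t+1}-H^t),\\
> M^{t+1}&=(1-\lambda)M^t+\lambda\widetilde\nabla\Phi(X^{t+1}),\\
> V^{t+1}&=V^t-\gamma\mathcal LG^t+M^{t+1}-M^t, & G^{t+1}&=G^t+\mathcal C(V^{t+1}-G^t).
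> \end{aligned}
> $$

For uniform $\pi$ this is the method of [1]. As there, $\bar v^t=\bar m^t$ and $\bar x^{t+1}=\bar x^t-\eta\bar v^t$. The output $x_{\rm out}$ is uniform on $\bar x^0,\dots,\bar x^{T-1}$.

### 3.2 The exact rate of MoTEF

The rate is governed by

$$
\tau^2=\max_{w\ne0,\ \bar w=0}\frac{\sum_i(\pi_i+\nu_i)w_i^2}{\|\mathcal Lw\|^2},
\qquad
\chi^2=\max_i\max_{w\ne0,\ \bar w=0}\frac{w_i^2}{\|\mathcal Lw\|^2}=\max_i\sum_{k\ge2}\frac{u_k(i)^2}{\mu_k^2}.
$$

**Theorem 1 (Upper bound).** Let Assumptions 1–3 hold, and let $\mathcal C$ be $\alpha$-contractive. Take $\gamma=\alpha/16$, $\lambda=8\eta\bar L$ and $B_{\rm init}\ge\max\{1,\sigma_\pi^2/(\bar LF^0)\}$. For a suitable $\eta$, Algorithm 1 achieves $\mathbb E\|\nabla f(x_{\rm out})\|^2\le\varepsilon^2$ after

$$
T=O\left(\Big(\frac{\sigma^2}{n\varepsilon^4}+\frac{\tau\sqrt{\sigma_\pi}}{\alpha\varepsilon^{5/2}}+\frac{\tau}{\alpha\varepsilon^2}\Big)\bar LF^0+\frac{\zeta^2}{\alpha\rho\varepsilon^2}\right)
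$$

iterations.

The quantity $\zeta$ concerns only the starting point. It corresponds to the initial tracker disagreement $\Omega_4^0$ in the Lyapunov function of [1].

To state the lower bound, fix the network, the profile and $\alpha$. Define the *rate constant*

$$
\mathcal K=\lim_{T\to\infty}\ \inf_{\gamma,\eta,\lambda}\ \sup\ \frac1{F^0}\sum_{t<T}\mathbb E\|\nabla f(\bar x^t)\|^2 .
$$

The supremum is over all $\alpha$-contractive compressors and all instances with this profile and $\sigma=\zeta=0$. The limit exists by monotonicity. The stepsizes may depend on $T$, the network, the profile and $\alpha$. Thus optimally tuned MoTEF needs $(1+o(1))\mathcal KF^0/\varepsilon^2$ iterations on this class as $\varepsilon\to0$.

**Theorem 2 (Matching lower bound).** For every network and every profile with $\nu_i\ge\pi_i/2$ for all $i$,

$$
\mathcal K=\Theta\big(\tau\bar L/\alpha\big).
$$

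For uniform weights the condition reads $L_i\ge\bar L/2$. Any profile satisfies it after $\bar L$ is added to each $L_i$, which only doubles the average.

**Corollary 1.** For every network, the supremum of $\mathcal K$ over all profiles with average $\bar L$ is $\Theta(\chi\bar L/\alpha)$. Moreover, $\chi\ge\max\{1/\rho,\sqrt{n-1}/2\}$.

**Discussion of the convergence rate.** For uniform weights, the definition of $\tau$ and inequality (3) below give

$$
\tfrac15\sqrt{\bar LL_{\max}}\le\tau\bar L\le\sqrt{2\bar LL_{\max}}\,/\rho .
$$

So the factor $L_{\max}/\rho^3$ in (1) improves to $\sqrt{\bar LL_{\max}}/\rho$. Under the condition of Theorem 2, no network and no tuning brings it below the order of $\sqrt{\bar LL_{\max}}$.

**Remark 1.** The gain comes from momentum, even though the gradients are exact. Take uniform weights, $L_i\ge\bar L/2$ and $L_{\max}\ge2\bar L$. If we fix $\lambda=1$, which gives BEER, the rate constant is $\Omega(L_{\max}/\alpha)$.

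### 3.3 The best reweighting

Corollary 1 covers all weights that are chosen before the profile is known. We now let both $\pi$ and $W$ depend on the profile.

**Theorem 3.** On every connected graph,

$$
\sup_{\text{profiles with average }\bar L}\ \ \inf_{\pi,W}\ \mathcal K=\Theta\big(D^2\bar L/\alpha\big).
$$

For every profile there is an explicit choice of $(\pi,W)$ with $\tau\le12D^2$ and $\sigma_\pi^2\le3\sigma^2$.

### 3.4 The best algorithm

Let $\sigma=0$. In each round, a client computes at most one gradient and then sends compressed vectors to its neighbors.

An algorithm started at $x^0=0$ is *zero-respecting* if each client queries and compresses only vectors supported on coordinates it has already seen nonzero, in a gradient or a message. Its output must be supported on coordinates seen by some client.

The matching method uses a breadth-first tree with root $o$. To *refresh* a vector $\hat z$ toward a fixed target $z$, a client repeats $\hat z\leftarrow\hat z+\mathcal C(z-\hat z)$ for $\lceil4/\alpha\rceil$ rounds and broadcasts the increments. In a *sweep*, all clients refresh simultaneously, with targets frozen at the start of the sweep.

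> **Algorithm 2.** Set $h_i=x^0$, $y_i=0$, $S=2D+4$ and $G_0=\frac1n\sum_i\|\nabla f_i(x^0)\|$. For $k=0,1,\dots$:
> 1. Run $S$ sweeps that refresh $h_i$ toward $h_{\mathrm{parent}(i)}$. The root's target is $x^k$.
> 2. Compute $g_i=\nabla f_i(h_i)$.
> 3. Run $S$ sweeps that refresh $y_i$ toward $g_i/n+\sum_{j\text{ child of }i}y_j$. If $k=0$, run $\lceil\log_2(1+G_0/\sqrt{\bar LF^0})\rceil$ more.
> 4. At the root, set $x^{k+1}=x^k-y_o/(2\bar L)$.
>
> Output a uniformly random iterate $x^k$.

**Theorem 4.** Fix a connected graph, and let $\bar LF^0/\varepsilon^2$ exceed an absolute constant.

(a) There is an instance with average smoothness $\bar L$ and initial gap at most $F^0$ on which, under the coin compressor, every zero-respecting algorithm needs $\Omega(D\bar LF^0/(\alpha\varepsilon^2))$ rounds to achieve $\mathbb E\|\nabla f(x_{\rm out})\|^2\le\varepsilon^2$. This holds for any number of messages per round.

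(b) For every instance and every $\alpha$-contractive compressor, Algorithm 2 achieves this accuracy with one message per client per round in

$$
O\left(\frac{D\bar LF^0}{\alpha\varepsilon^2}+\frac1\alpha\log\Big(2+\frac{G_0}{\sqrt{\bar LF^0}}\Big)\right)
$$

rounds.

## 4 Examples

We take uniform weights in this section.

**Tori.** Consider the lazy simple random walk on $\mathbb Z_m^k$, with $k$ fixed and $n=m^k$. The eigenvalue with frequency $j\in(-m/2,m/2]^k$ has order $|j|^2/m^2$. By vertex transitivity,

$$
\chi^2=\sum_{j\neq0}\mu_j^{-2}\asymp m^4\sum_{r=1}^mr^{k-5}.
$$

For equal smoothness constants, Theorem 2 gives the cost $1/\rho\asymp m^2$. The worst profile with the same average multiplies this cost by $\chi\rho$. The factor is bounded for $k\le3$, has order $\sqrt{\log n}$ for $k=4$, and has order $n^{1/2-2/k}$ for $k\ge5$.

**Well-connected graphs.** Since $\sum_{k\ge2}u_k(i)^2=n-1$, a constant spectral gap gives $\chi\asymp\sqrt n$. Bounded-degree expanders also have $D\asymp\log n$. On them the three costs $\sqrt n$, $\log^2n$ and $\log n$ are all unbounded, although $\rho$ is constant.

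## 5 Conclusion and outlook

The price of average smoothness is $\chi$ for MoTEF, $D^2$ after optimal reweighting, and $D$ for the best zero-respecting method.

Our lower bounds for MoTEF concern exact gradients, stepsizes that are constant in time, the output rule of [1], and the limit $\varepsilon\to0$. We do not claim that the $\varepsilon^{-5/2}$ term or the $\zeta$ term of Theorem 1 is tight. The hard instances use non-convex local objectives, and the answer for convex ones may be different.

## A Proof of the upper bound for MoTEF

For a random sequence, write $[Z]=(\sum_{t<T}\mathbb E\|Z^t\|^2)^{1/2}$, and write $[Z]_+$ when $t=T$ is included. Let $\Delta Z^t=Z^{t+1}-Z^t$. All these quantities are finite by induction.

If $z^{t+1}=(1-q)z^t+u^t$ with $0<q\le1$, then Young's convolution inequality gives

$$
[z]_+\le(\mathbb E\|z^0\|^2/q)^{1/2}+[u]/q. \tag{2}
$$

**Lemma 1 (Compressed gossip with an input).** Let $\gamma=\alpha/16$, $\hat Z^0=Z^0$ and $z_0^2=\mathbb E\|Z^0_\perp\|^2$. Suppose that

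$$
Z^{t+1}=Z^t-\gamma\mathcal L\hat Z^t+U^t,\qquad \hat Z^{t+1}=\hat Z^t+\mathcal C(Z^{t+1}-\hat Z^t).
$$

Then

$$
[Z_\perp]\le\frac{2z_0}{\sqrt{\gamma\rho}}+\frac{[\mathcal L^+U]+[U]/2}{\gamma}.
$$

If $z_0=0$, then also $\gamma[\mathcal LZ]_+\le2[U]$.

*Proof.* Let $E=\hat Z-Z$. Contractivity gives $\|E^{t+1}\|_{L^2}\le(1-\alpha/2)\|E^t\|_{L^2}+\|\Delta Z^t\|_{L^2}$. Hence $8\gamma[E]\le[\Delta Z]$.

Write $Z^{t+1}=(I-\gamma\mathcal L)Z^t+U^t-\gamma\mathcal LE^t$. Apply (2) on each nonzero eigenspace with $q=\gamma\mu_k$, and sum by Minkowski's inequality. This gives

$$
\gamma[\mathcal LZ]_+\le\sqrt{2\gamma}\,z_0+[U]+2\gamma[E],\qquad
[Z_\perp]\le\frac{z_0}{\sqrt{\gamma\rho}}+\frac{[\mathcal L^+U]}\gamma+[E].
$$

The first bound yields

$$
8\gamma[E]\le[\Delta Z]\le\gamma[\mathcal LZ]+2\gamma[E]+[U]\le\sqrt{2\gamma}\,z_0+2[U]+4\gamma[E].
$$

Thus $4\gamma[E]\le\sqrt{2\gamma}\,z_0+2[U]$. Substitute this into both bounds and use $\rho\le2$. ∎

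**Proof of Theorem 1.** Let $P=\operatorname{diag}\big(\sqrt{1+\ell_i/\bar L}\big)$. Since $\nu_i=\pi_i\ell_i/\bar L$, we have $\tau=\|P\mathcal L^+\|=\|\mathcal L^+P\|\ge1/\rho\ge1/2$. From $Pw=P\mathcal L^+\mathcal Lw+\bar wP\mathbf 1$ and $\|P\mathbf 1\|=\sqrt2$ we get

$$
\|P\|\le2\tau+\sqrt2\le5\tau. \tag{3}
$$

Put $\theta=\eta\bar L\tau/\gamma$ and assume $\theta\le1/32$, which ensures $\lambda\le1$. Let $\sigma_0^2=\sigma_\pi^2/B_{\rm init}\le\bar LF^0$, and define

$$
a=[\bar v],\qquad b=[V_\perp],\qquad c=\bar L[PX_\perp]_+,\qquad N=\sigma_\pi\sqrt T+\sigma_0/\sqrt\lambda .
$$

*Models.* Lemma 1 with $Z=X$ and $U=-\eta V$ gives

$$
c\le\bar L\tau[\mathcal LX]_+\le2\theta(a+b). \tag{4}
$$

*Momentum.* Let $\Xi^t$ be the tuple of gradient noises. Define tuples $Y,Q,R$ by

$$
y_i^t=m_i^t-\nabla\varphi_i(\bar x^t),\quad 
q_i^t=\nabla\varphi_i(\bar x^{t+1})-\nabla\varphi_i(\bar x^t),\quad 
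r_i^t=\nabla\varphi_i(x_i^t)-\nabla\varphi_i(\bar x^t).
$$

Then $Y^0=\Xi^0$, and

$$
Y^{t+1}=(1-\lambda)(Y^t-Q^t)+\lambda(R^{t+1}+\Xi^{t+1}),\qquad 
\Delta M^t=\lambda(Q^t-Y^t+R^{t+1}+\Xi^{t+1}). \tag{5}
$$

Because $\ell_i^2/(1+\ell_i/\bar L)\le\bar L\ell_i$, smoothness gives $[P^{-1}Q]\le\eta\bar La$ and $[P^{-1}R]_+\le c$. Bounding $[P^{-1}Y]$ by (2), we obtain

$$
[P^{-1}\Delta M]\le\eta\bar La+2\lambda c+2\lambda N .
$$

*Trackers.* By (3), $[\mathcal L^+U]+[U]/2\le4\tau[P^{-1}U]$. Lemma 1 with $Z=V$ and $U=\Delta M$ therefore gives

$$
b\le\frac{2z_0}{\sqrt{\gamma\rho}}+4\theta(a+16c+16N),\qquad z_0^2\le\zeta^2+\sigma_0^2 .
$$

Insert this into (4). On the right, the coefficients of $a$ and $c$ are at most $9/128$ and $1/8$. Hence

$$
c\le\frac a8+O\Big(\frac{z_0}{\sqrt{\gamma\rho}}+\theta^2N\Big). \tag{6}
$$

*Descent.* Average the first recursion in (5). We have $[\bar q]\le\eta\bar La$, and $[\bar r]_+\le c$ by Cauchy–Schwarz. The averaged noises are martingale differences, with variance at most $\sigma^2/n$ for $t\ge1$. So their contribution to $\bar y^t$ has second moment at most $(1-\lambda)^{2t}\sigma_0^2+\lambda\sigma^2/n$. Thus

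$$
[\bar y]\le\frac a8+c+\Big(\frac{\sigma_0^2}\lambda+\frac{\lambda\sigma^2T}n\Big)^{1/2}.
$$

Since $f$ is $\bar L$-smooth, $\eta\bar L\le1/2$ and $\bar y=\bar v-\nabla f(\bar x)$, the descent inequality sums to

$$
[\nabla f(\bar x)]^2\le\frac{2F^0}\eta-\frac{a^2}2+[\bar y]^2. \tag{7}
$$

By (6), the part of $[\bar y]^2$ involving $a$ is at most $a^2/8$, so it is absorbed. Using $1/(\gamma\rho)\le1/\lambda$ and $\sigma_0^2/\lambda\le F^0/\eta$, we conclude that

$$
\frac1T[\nabla f(\bar x)]^2=O\Big(\frac{F^0}{\eta T}+\frac{\zeta^2}{\alpha\rho T}+\frac{\eta\bar L\sigma^2}n+\theta^4\sigma_\pi^2\Big).
$$

Take $\eta\bar L$ to be a small absolute multiple of $\min\{\gamma/\tau,\ (\gamma/\tau)\sqrt{\varepsilon/\sigma_\pi},\ n\varepsilon^2/\sigma^2\}$. ∎

For $\sigma=\zeta=0$, the last display shows that $\mathcal K=O(\tau\bar L/\alpha)$ for every profile.

## B Proofs of the lower bounds for MoTEF

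Fix the stepsizes. Let $K$ be the supremum of $\frac1{F^0}\sum_{t\ge0}\mathbb E\|\nabla f(\bar x^t)\|^2$ over instances with $x^0=0$ and $\sigma=\zeta=0$, under the identity or the coin compressor. We first derive three constraints on the stepsizes.

**Lemma 2 (Small steps are slow).** $K\ge\max\{1/(4\eta),\ \bar L/(66\lambda)\}$, where $1/0=\infty$.

*Proof.* In dimension one, let $\varphi_i'(x)=-1+\ell_i\min\{\max\{x,0\},2/\bar L\}$. Then $f'(x)$ is $\bar Lx-1$ clipped to $[-1,1]$, and $F^0=1/(2\bar L)$.

Whatever the local iterates are, their averaged gradient lies in $[-1,1]$. Since $\bar m^0=-1$, we have $|\bar m^t|\le1$ and $\bar m^t\le-1+2\lambda t$. Let $\Sigma=\sum_tf'(\bar x^t)^2$.

For $t\le1/(2\eta\bar L)$ we have $f'(\bar x^t)\le-1/2$. Hence $\Sigma\ge1/(8\eta\bar L)$.

For $t\le1/(4\lambda)$ we have $\bar x^t\ge\eta t/2$. At most $4/(\eta\bar L)$ of these iterates lie in $(0,2/\bar L)$, and the others have $|f'|=1$. Hence $1/(4\lambda)\le\Sigma+4/(\eta\bar L)\le33\Sigma$.

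Finally, $K\ge2\bar L\Sigma$. ∎

**Lemma 3 (Compression limits the gossip stepsize).** If $K<\infty$, then $\gamma\le16\alpha$.

*Proof.* By Lemma 2, $\eta,\lambda>0$. Suppose that $\gamma>16\alpha$. Then $\alpha<1/16$ and $q:=\gamma\mu_n\ge8\alpha$.

Let $u=u_n$ and $h=\mathbf 1+u$. Use the coin compressor and $\varphi_i(x)=\frac\delta2h_ix^2-x$, which is admissible for all $\delta$ in some interval $(0,\delta_0]$. Here $f'(x)=\delta x-1$ and $F^0=1/(2\delta)$. It follows that

$$
\mathbb E(\delta^2\bar x^t)^2\le K\delta_0+2\delta_0^2\qquad\text{for all }t\text{ and }\delta .
$$

*One mode of the tracker grows at most polynomially.* Given the coins, each iterate at time $t$ is a polynomial in $\delta$ of degree at most $t$. Denote the coefficient of $\delta^j$ by a subscript $(j)$. Call a random sequence *tame* if its $L^2$ norm grows at most polynomially in $t$.

Markov's polynomial inequality states that $\sup|p'|\le(2m^2/\delta_0)\sup|p|$ on $[0,\delta_0]$ when $\deg p\le m$. Apply it up to four times to $\delta\mapsto\mathbb E[\psi\,\delta^2\bar x^t]$, for each $\psi$ of unit $L^2$ norm. This shows that $\bar x_{(1)}$ and $\bar x_{(2)}$ are tame. So are $\bar m_{(2)}=-\Delta\bar x_{(2)}/\eta$ and

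$$
\lambda\langle h,X_{(1)}^{t+1}\rangle=\bar m_{(2)}^{t+1}-(1-\lambda)\bar m_{(2)}^t .
$$

Hence $\langle u,X_{(1)}\rangle$ is tame. Because the coin is shared, $\langle u,H^t_{(1)}\rangle$ equals $\langle u,X^s_{(1)}\rangle$ for some $s\le t$, so it is tame too. The update of $X$ now shows that $v^t:=\langle u,V^t_{(1)}\rangle$ is tame.

*The same mode grows exponentially.* We have $X^t_{(0)}=\eta t\mathbf 1$, and therefore

$$
v^{t+1}=v^t-q\hat v^t+p^t,\qquad p^t=\eta\big(1-(1-\lambda)^{t+1}\big)\in[\eta\lambda,\eta].
$$

Here $\hat v^t$ is the value of $v$ at the latest successful toss, and $v^0=\hat v^0=0$. With positive probability the first success occurs at $t_1=\lceil2/(q\lambda)\rceil$, and then $v^{t_1}\ge2\eta/q$.

Let $m=\lceil1/\alpha\rceil$. Suppose that $|v|\ge2\eta/q$ at one success and that the next comes $j\ge m$ rounds later. The new magnitude is at least

$$
(qj-1)|v|-\eta j\ge(qj/2-1)|v|\ge3|v| .
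$$

The gaps between successes are independent. Each lies in $[m,2m)$ with probability

$$
(1-\alpha)^{m-1}\big(1-(1-\alpha)^m\big)\ge\tfrac14(1-e^{-1})>\tfrac17 .
$$

So $\sum_{t\le t_1+2mk}\mathbb E(v^t)^2$ is at least a positive constant times $(9/7)^k$. This contradicts tameness. ∎

**Lemma 4 (No resonance).** Suppose that $K<\infty$. Let $\omega>0$ and $\kappa=\eta\lambda\omega(1+\omega)/(\omega+\lambda)$. If $|h_i|\le\ell_i/2$ for all $i$ and $\bar h\ge0$, then

$$
-\kappa\sum_i\pi_ih_iw_i^2\le\|(\omega I+\gamma\mathcal L)w\|^2\qquad\text{for all }w\in\mathbb R^n.
$$

*Proof.* Again $\eta,\lambda>0$. Use the identity compressor and $\varphi_i(x)=\frac12x^\top B_ix-e^\top x$ on $\mathbb R^2$. Here $e=(0,1)^\top$, the matrices $B_i$ are symmetric, $\|B_i\|\le\ell_i$, and $\bar B\succeq\beta I$ for some $\beta>0$.

*A bounded transfer function.* For large $|z|$, the transforms $\hat X=\sum_tX^tz^{-t}$, $\hat V$ and $\hat M$ satisfy

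$$
(z-1+\gamma\mathcal L)\hat X=-\eta\hat V,\qquad 
(z-1+\gamma\mathcal L)\hat V=(z-1)\hat M,\qquad 
\hat M=\frac{\lambda z\,B\hat X}{z-1+\lambda}-\frac{z\,e\mathbf 1}{z-1},
$$

where $B$ acts as $B_i$ on client $i$. Thus $N(z)\hat X=\eta z\,e\mathbf 1$, with

$$
N(z)=(z-1+\gamma\mathcal L)^2+\frac{\eta\lambda z(z-1)}{z-1+\lambda}B .
$$

Since $F^0\le1/(2\beta)$, we have $\|\bar x^t\|\le(1+\sqrt{K/(2\beta)})/\beta$ for all $t$. The series $\sum_te^\top\bar x^tz^{-t}$ therefore converges for $|z|>1$. By the identity theorem, it equals $\eta z\langle e\mathbf 1,N(z)^{-1}e\mathbf 1\rangle$ wherever $N(z)$ is invertible. So, whenever the inverse exists,

$$
|\langle e\mathbf 1,N(1+\omega)^{-1}e\mathbf 1\rangle|\le C(K,\beta,\eta,\omega), \tag{8}
$$

uniformly over all such $B$.

*An instance violating (8).* Let $A=(\omega I+\gamma\mathcal L)^2\succ0$. Suppose that $A+\kappa\operatorname{diag}(h)$ has a negative eigenvalue. After adding a small positive constant to $h$, this remains true, and we have $\bar h>0$ and $|h_i|<\ell_i$.

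There is $r_0\in(0,1)$ such that $A_r=A+r\kappa\operatorname{diag}(h)$ is positive definite for $0\le r<r_0$ and singular at $r_0$. The trace of $A_r^{-1}$ diverges as $r\uparrow r_0$. So some diagonal entry $(A_r^{-1})_{ii}$ is unbounded. Fix this $i$.

Let $h_0=\frac12\min_j\ell_j$ and $B_j=\operatorname{diag}(rh_j,h_0)$. At client $i$ only, set both off-diagonal entries to $\delta$. The Schur complement of the first coordinate in $N(1+\omega)$ is $Q-\vartheta E_i$, where

$$
Q=A+\kappa h_0I,\qquad \vartheta=\kappa^2\delta^2(A_r^{-1})_{ii},
$$

and $E_i$ projects onto client $i$.

Every $\vartheta>0$ can be obtained with $r$ arbitrarily close to $r_0$ and $\delta$ arbitrarily small. The instance is then admissible with the fixed value $\beta=\frac12\min\{r_0\bar h,h_0\}$. Since $Q\mathbf 1=q\mathbf 1$ for $q=\omega^2+\kappa h_0$, the Sherman–Morrison formula gives

$$
\langle e\mathbf 1,N(1+\omega)^{-1}e\mathbf 1\rangle=\frac1q+\frac{\vartheta\pi_i}{q^2\big(1-\vartheta(Q^{-1})_{ii}\big)} .
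$$

This is unbounded as $\vartheta\uparrow1/(Q^{-1})_{ii}$, contradicting (8). ∎

The three lemmas reduce a lower bound to finding one test vector. For $g\in\mathbb R^n$, write $\nu(g)=\sum_i\nu_ig_i$ and $\operatorname{dev}(g)=\nu(|g-\nu(g)|)$. The latter is a seminorm that vanishes on constants. Products of vectors are taken entrywise.

**Lemma 5 (Test vectors).** Let $s>0$ and $0<\beta\le1$. Suppose that $\|w+s\mathcal Lw\|\le1$ and $\max\{\operatorname{dev}(w),\operatorname{dev}(w^2)\}\ge\beta$. Then

$$
\mathcal K\ge K_*:=\frac{\beta s\bar L}{2048\,\alpha}.
$$

*Proof.* Since $2\operatorname{dev}(w)\le\operatorname{dev}((w+\mathbf 1)^2)+\operatorname{dev}(w^2)$, some $y\in\{w,w+\mathbf 1\}$ has $\operatorname{dev}(y^2)\ge\beta$. It also satisfies $\|y+s\mathcal Ly\|\le2$.

Let $g_i=\operatorname{sign}(y_i^2-\nu(y^2))$ and $h_i=\ell_i(\nu(g)-g_i)/4$. Then $|h_i|\le\ell_i/2$, $\bar h=0$, and

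$$
-\sum_i\pi_ih_iy_i^2=\frac{\bar L}4\operatorname{dev}(y^2)\ge\frac{\beta\bar L}4 .
$$

*Fixed stepsizes.* Suppose that $K<\infty$, and put $\omega=16\alpha/s$. Lemma 3 gives $\gamma\le\omega s$, so $\|(\omega I+\gamma\mathcal L)y\|\le2\omega$. Lemma 4 then gives $\kappa\beta\bar L\le16\omega^2$.

If $\lambda\le\omega$, Lemma 2 gives $K\ge\bar L/(66\omega)$. If $\lambda>\omega$, then $\kappa\ge\eta\omega/2$, so $\eta\le32\omega/(\beta\bar L)$, and Lemma 2 gives $K\ge\beta\bar L/(128\omega)$. Thus $K\ge K_*$ for all stepsizes.

*Stepsizes depending on $T$.* Fix $K'<K_*$. The instance $\varphi_i(x)=\ell_ix^2/2-x$ has $f'(\bar x^1)^2/F^0=2\bar L(\eta\bar L-1)^2$. This exceeds $K'$ for all $\eta$ above some $\eta_{\max}$.

Each point $(\gamma,\eta,\lambda)$ of the compact set $[0,1]\times[0,\eta_{\max}]\times[0,1]$ has an instance for which a finite partial sum, divided by $F^0$, exceeds $K'$. That partial sum is continuous in the stepsizes. A finite subcover gives one horizon that works for all stepsizes. Hence $\mathcal K\ge K'$. ∎

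**Proof of Theorem 2.** Let $w$ attain $\tau$, scaled so that $\|w\|^2+\nu(w^2)=1$ and $\|\mathcal Lw\|=1/\tau$. Since $\pi\le2\nu$, the number $m=\nu(w^2)^{1/2}$ satisfies $1/3\le m^2\le1$.

Put $\delta=\max\{\operatorname{dev}(w),\operatorname{dev}(w^2)\}$. From $\bar w=0$ we get

$$
|\nu(w)|\le\sum_i\pi_i|w_i-\nu(w)|\le2\delta,\qquad\text{so}\qquad\nu(|w|)\le3\delta .
$$

Averaging $|w_i^2-m^2|\ge m(m-|w_i|)$ with respect to $\nu$ gives $\delta\ge m^2-3\delta$. Hence $\delta\ge1/12$.

Apply Lemma 5 to $w/2$ with $s=\tau$ and $\beta=1/48$. The upper bound was proved in Appendix A. ∎

**Proof of Corollary 1.** Every profile has $\tau^2\le2\chi^2$. Let $i$ attain $\chi$, and let $\mathbf 1_i$ be its indicator. The profile $\nu=(\pi+\mathbf 1_i)/2$ has $\tau^2\ge\chi^2/2$ and satisfies the condition of Theorem 2. Finally, averaging the definition of $\chi^2$ over $i$ with weights $\pi$ gives $\chi^2\ge\sum_{k\ge2}\mu_k^{-2}$. ∎

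**Proof of Remark 1.** Suppose that $K<\infty$. Take $\omega=16\alpha\ge\gamma$, $h_i=(\bar L-L_i)/2$, and $w=\mathbf 1_j$ with $L_j=L_{\max}$. For $\lambda=1$ we have $\kappa=\eta\omega$, so Lemma 4 gives $\eta\omega L_{\max}/4\le9\omega^2$. Conclude by Lemma 2 and the same compactness argument. ∎

## C Proof for the best reweighting

Let $c_{ij}=\pi_iw_{ij}$, and write

$$
\mathcal E(g,g')=\langle g,\mathcal Lg'\rangle=\sum_{\{i,j\}}c_{ij}(g_i-g_j)(g'_i-g'_j).
$$

The sum is over edges, and $\sum_{j\ne i}c_{ij}\le\pi_i$.

**Lower bound in Theorem 3.** Label two clients at distance $D$ as $1$ and $2$. Choose a profile with $\nu_1,\nu_2\ge1/3$, so that $\operatorname{dev}(w)\ge|w_1-w_2|/3$. Now let $(\pi,W)$ be arbitrary. By Lemma 5, it suffices to find $w$ with $\|w+D^2\mathcal Lw\|\le1$ and $w_1-w_2=\Omega(1)$.

If $D<12$, take $w=\mathbf 1_1/(1+2D^2)$. Otherwise, define $g$ and $w$ by

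$$
(I+D^2\mathcal L)g=\frac{\mathbf 1_1}{\pi_1}-\frac{\mathbf 1_2}{\pi_2},\qquad (I+D^2\mathcal L)w=\frac g{\|g\|}. \tag{9}
$$

By self-adjointness, $w_1-w_2=\|g\|$. We show that $\|g\|\ge1/7$.

Let $r_i=\operatorname{dist}(1,i)/D$. Let $\phi_i$ and $\psi_i$ be $4\min\{r_i,1-r_i\}$ and $2-3r_i$, respectively, each clipped to $[0,1]$.

Since $\phi_1=\phi_2=0$, testing the first equation of (9) against $\phi^2g$ gives $\mathcal E(g,\phi^2g)\le0$. Therefore

$$
\mathcal E(\phi g,\phi g)=\mathcal E(g,\phi^2g)+\sum_{\{i,j\}}c_{ij}g_ig_j(\phi_i-\phi_j)^2\le\frac8{D^2}\|g\|^2 .
$$

We also have $\mathcal E(\psi,\psi)\le9/(2D^2)$. Because $D\ge12$, we have $\phi=1$ at both ends of every edge on which $\psi$ changes. Testing the same equation against $\psi$ and applying Cauchy–Schwarz gives

$$
1=\psi_1-\psi_2=\langle\psi,g\rangle+D^2\mathcal E(\psi,\phi g)\le7\|g\|. \qquad∎
$$

**Upper bound in Theorem 3.** Take a breadth-first tree with root $o$, and let $p_i=(\nu_i+1/n)/2$. For $j\ne o$, let $S_j$ be the $p$-mass of the subtree of $j$. Give the edge from $j$ to its parent the conductance $S_j/(4D)$.

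Let $m_i$ be $p_i$ plus the conductances at $i$. Take $\pi$ proportional to $m$. For $j\neq i$, let $w_{ij}$ be the conductance of $\{i,j\}$ divided by $m_i$, and put the remaining mass on the diagonal.

Each vertex lies in at most $D$ of these subtrees. Hence $\sum_im_i\le3/2$, and the subtree of $j\neq o$ has $m$-mass at most $3S_j/2$. Cauchy–Schwarz along the paths to the root gives

$$
\sum_im_i(g_i-g_o)^2\le D\sum_{j\ne o}\frac{3S_j}2\big(g_j-g_{\mathrm{parent}(j)}\big)^2 .
$$

Thus $\rho\ge1/(6D^2)$. If $\mu_n<1/2$, normalizing $\mathcal L$ only increases $\rho$.

Finally, $\pi_i\ge(\nu_i+1/n)/3$. This gives $\tau\le2/\rho\le12D^2$ and $\sigma_\pi^2\le3\sigma^2$. Appendix A completes the proof. ∎

## D Proofs for the best algorithm

**Proof of Theorem 4(a).** We use the chain of [13]:

$$
F_N(x)=-\Psi(1)\Upsilon(x_1)+\sum_{k=2}^N\big(\Psi(-x_{k-1})\Upsilon(-x_k)-\Psi(x_{k-1})\Upsilon(x_k)\big).
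$$

Here $\Upsilon(t)=\sqrt e\int_{-\infty}^te^{-s^2/2}ds$, while $\Psi(t)=\exp(1-(2t-1)^{-2})$ for $t>1/2$ and $\Psi(t)=0$ otherwise. By [14, Lemma 2], $F_N(0)-\inf F_N\le12N$, and $\|\nabla F_N(x)\|>1$ whenever $x_N=0$.

Let $F^{(1)}$ and $F^{(2)}$ collect the odd and the even terms. Each is a sum of functions of disjoint sets of coordinates with bounded second derivatives. So each is $C_0$-smooth for an absolute constant $C_0$.

Take clients $1$ and $2$ at distance $D$, and set

$$
q=\frac{\bar L}{3C_0},\qquad r=\frac{2\varepsilon}q,\qquad N=\Big\lfloor\frac{F^0}{12qr^2}\Big\rfloor=\Theta\Big(\frac{\bar LF^0}{\varepsilon^2}\Big).
$$

Let $f_j(x)=nqr^2F^{(j)}(x/r)$ for $j=1,2$, and let the other $f_i$ be zero. This instance fits any profile with average $\bar L$ and $\nu_1,\nu_2\ge1/3$. Its gap is at most $F^0$, and $\|\nabla f(x)\|>2\varepsilon$ whenever $x_N=0$.

Since $\Psi$ vanishes near zero, only the owner of term $k$ can discover coordinate $k$ from a gradient. For $k\ge2$, it must first have seen coordinate $k-1$, which originates at the other owner. So reaching coordinate $N$ requires $(N-1)D$ successful tosses.

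If $T\le(N-1)D/(2\alpha)$, then by Markov's inequality this has probability at most $1/2$. In that case $\mathbb E\|\nabla f(x_{\rm out})\|^2\ge2\varepsilon^2$. ∎

**Proof of Theorem 4(b).** In this proof, norms of random vectors are $L^2$ norms. A refresh multiplies the distance to its target by at most $(1-\alpha)^{2/\alpha}\le1/7$.

Let $d_i\le D$ be the depth of client $i$. Put $a_i=\|h_i-x^k\|$, and let $b_i$ be the distance from $y_i$ to the sum of $g_j/n$ over the subtree of $i$. One sweep of the corresponding kind gives

$$
a_i'\le\tfrac17a_i+\tfrac87a_{\mathrm{parent}(i)},\qquad b_i'\le\tfrac17b_i+\tfrac87\sum_{j\text{ child of }i}b_j,
$$

where the parent term is zero at the root. So the sweeps multiply

$$
A=\max_i4^{D-d_i}a_i\qquad\text{and}\qquad B=\sum_i4^{d_i}b_i,
$$

respectively, by at most $3/7<1/2$ each.

Let $A^k$ and $B^k$ be the values after the sweeps of step $k$. Let $s^k=\|x^k-x^{k-1}\|$, with $s^0=0$. A change in $g_i/n$ enters $B$ with total weight at most $2\cdot4^D$, and $2^{-S}4^D=1/16$. Hence $A^0=0$, $B^0\le\sqrt{\bar LF^0}/8$, and for $k\ge1$,

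$$
A^k\le\frac{A^{k-1}+s^k}{16},\qquad B^k\le\frac{B^{k-1}}{16}+\frac{\bar L}8\big(s^k+A^k+A^{k-1}\big).
$$

The error $e^k=\|y_o^k-\nabla f(x^k)\|$ is at most $B^k+\bar LA^k$.

Let $[\cdot]$ now denote the $\ell_2$ norm over the outer steps. The recursions give $[A]\le[s]/15$ and $[B]\le2B^0+\bar L[s]/6$. Since $\bar L[s]\le[y_o]/2$, we get $[e]\le2B^0+[y_o]/8$. The descent inequality (7), with $\eta=1/(2\bar L)$, then yields

$$
\sum_k\mathbb E\|\nabla f(x^k)\|^2\le4\bar LF^0-\tfrac12[y_o]^2+[e]^2\le5\bar LF^0 .
$$

Thus $\lceil5\bar LF^0/\varepsilon^2\rceil$ outer steps suffice. Each takes $O(D/\alpha)$ rounds, and the extra initial sweeps account for the logarithmic term. ∎
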